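# A Direct Proof of the Differential Privacy of HDP-LDA

Claude

*Autonomous unpublished manuscript*

**Abstract.** HDP-LDA, due to Zhao et al., trains a Latent Dirichlet Allocation (LDA) model by collapsed Gibbs sampling (CGS) on noisy, clipped counts. Their main theorem states that each iteration is $(\epsilon_L+2\log(1+C/\beta))$-differentially private, where $\epsilon_L$ is the Laplace budget, $C$ the clipping bound and $\beta$ the topic-word prior. We prove it in a few lines and without auxiliary results: replacing a word changes only two factors of the output density, and each can be bounded at sight. The same product formula gives their bound for plain CGS with its linear term halved. We also show that the constant for HDP-LDA is optimal, and that a convention implicit in the original proof is necessary. If the released counts are updated in place during a sweep, the privacy loss is unbounded.

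## I. Introduction

Latent Dirichlet Allocation [1] summarizes a corpus by a small number of topics and is commonly fitted by collapsed Gibbs sampling [2]. A fitted model can reveal which documents were used to train it [3]. This motivates training under differential privacy (DP) [4].

Zhao et al. [5] considered an adversary who watches both the counts and the sampled topics throughout training. Their algorithm, HDP-LDA, hides the counts with Laplace noise and relies on the sampler's own randomness to protect the topics. Its guarantee [5, Theorem 3] is the subject of this paper.

The original proof first analyzes the noiseless sampler, in which one replaced word affects many sampling steps. It then argues that the noise removes all but one of these effects. We work directly with the joint density of the released counts and topics, where the extra effects never appear. The paper makes three contributions.

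1. We give a short, self-contained proof of the HDP-LDA guarantee, with the same constant and for all parameter values (Theorem 2). It needs only the product formula (2).
2. From the same formula we recover the bound for plain CGS [5, Theorem 1] and halve its linear term (Theorem 1).
3. We show that the HDP-LDA constant cannot be improved (Proposition 1). We also resolve an ambiguity in the pseudocode of [5]. Theorem 2 concerns the mechanism analyzed in the original proof, whose noisy table stays fixed during a sweep. If the pseudocode is read as updating that table in place, the guarantee is false (Proposition 2).

Section II reviews earlier work and Section III fixes notation. Section IV contains the privacy analysis, Section V examines its sharpness, and Section VI concludes.

## II. Related Work

### A. LDA Training with Differential Privacy

The closest work is [5], which extends [6]. Park et al. [7] privatize variational inference instead of CGS. Huang and Chen [8] combine CGS with subsampling. Huang et al. [9] use Rényi DP, with truncated Gaussian noise to avoid negative counts. These papers treat other algorithms, and we know of no simpler proof of [5, Theorem 3] than the original.

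### B. Intrinsic Privacy of Sampling

The privacy of a random draw is the basis of the exponential mechanism [10] and of private posterior sampling [11], [12]. Foulds et al. [13] applied it to Gibbs samplers. They noted that a sweep is charged only once when each latent variable touches a single record, and they projected noisy counts onto nonnegative values. Both ideas appear below.

Our estimates are also standard. The Laplace estimate comes from [4]. Treating a normalizing constant as an average is familiar from posterior sampling; see Zhou and Liu [14] for a recent account. The saving of a factor of two when all weights move in one direction is known for the exponential mechanism; see, for example, [15]. Our simplification lies in choosing a factorization to which these estimates apply at once. No cited result is used as a black box.

## III. Preliminaries

### A. Collapsed Gibbs Sampling

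A corpus is a sequence $D=(w_1,\dots,w_N)$ of words from a vocabulary of size $V$, divided into documents. An assignment $z\in\{1,\dots,K\}^N$ gives a topic to each position. Its topic-word table $H(D,z)$ has entries
$$H_k^v=\#\{j: z_j=k,\ w_j=v\}.$$

Training starts from a uniformly random assignment. One iteration, or *sweep*, turns the old assignment $z$ into a new one $y$ by visiting $j=1,\dots,N$ in order.

At the visit to $j$, the other positions carry the topics $y_1,\dots,y_{j-1},z_{j+1},\dots,z_N$. Among these other positions, let $n_k^v$ count those with topic $k$ and word $v$. Let $n_m^k$ count those with topic $k$ in the document $m$ that contains $j$. For priors $\alpha,\beta>0$, CGS draws $y_j=k$ with probability
$$p_k\ \propto\ (n_k^{w_j}+\beta)\cdot\frac{n_m^k+\alpha}{V\beta+\sum_v n_k^v}.\tag{1}$$

### B. Differential Privacy

**Definition 1** ([4]). A mechanism $\mathcal M$ is $\epsilon$-DP if
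$$\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]$$
for all neighboring $D,D'$ and all events $E$.

When the outputs have positive densities $f_D$ and $f_{D'}$, we call $|\log(f_D/f_{D'})|$ the *privacy loss* at an output. A uniform bound $\epsilon$ on the loss gives $\epsilon$-DP by integration.

## IV. HDP-LDA: A Direct Privacy Analysis

### A. Limitations of the Existing Proof

The argument in [5] has five stages:

1. Each draw is recast as an exponential mechanism.
2. The words are split into replaced, related and unrelated ones, and sensitivities are bounded for the first two classes (Propositions 1 and 2 there).
3. These bounds are combined over a noiseless sweep (Theorem 1 there).
4. The related words are analyzed again in the presence of noise, in order to delete their term.
5. The result is composed with a separate analysis of the Laplace step.

Much of this work estimates a term that is later discarded. Our proof of Theorem 2 needs no utility function, no classification of words and no result about noiseless CGS.

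### B. Model Assumptions

We use the model of [5].

*1) Adversary Model:* The vocabulary and the document lengths are public. The adversary sees every assignment, and hence every document-topic count. In HDP-LDA it also sees the noisy topic-word table of each iteration. A guarantee for one iteration is conditional on the earlier outputs, so the old assignment $z$ is arbitrary but is the same for both corpora.

*2) Neighboring Datasets:* The corpus $D'$ is obtained from $D$ by changing the word at one position $r$ from $t$ to $t'\ne t$.

### C. Inherent Privacy of CGS

*1) Basic Idea:* Suppose position $j$ receives topic $k$ with probability proportional to $q_{jk}x_{jk}$, where $q_j$ is a probability vector and the weights $x_{jk}$ are positive. Both may depend on the earlier draws. By the chain rule, the sweep outputs $y$ with probability
$$\prod_{j=1}^N q_{j,y_j}R_j,\qquad R_j=\frac{x_{j,y_j}}{\sum_k q_{jk}x_{jk}}.\tag{2}$$
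Thus $R_j$ is one weight divided by an average of the weights. We will put all dependence on the words into the weights.

*2) Inherent Privacy in Each Iteration:* The following result is not needed for HDP-LDA. We include it to show that (2) also replaces the analysis of the noiseless sampler.

**Theorem 1.** Let $t$ and $t'$ occur $N_t$ and $N_{t'}$ times in $D$. The privacy loss of one CGS sweep at any output $y$ is at most
$$2\delta+(N_t+N_{t'}-1)\log(1+1/\beta),$$
where, with counts taken at the visit to $r$,
$$\delta=\max_k\left|\log\frac{n_k^{t'}+\beta}{n_k^t+\beta}\right|\le\log\Big(1+\frac{\max_{k,v}n_k^v}{\beta}\Big).$$

*Proof.* See Appendix A. ∎

This implies [5, Theorem 1], where the second term carries an extra factor of $2$. The probability of several sweeps is the product of their conditional probabilities, so these bounds add along a run. Maximizing over the replacement gives [5, Theorem 2].

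### D. Privacy of the Hybrid Algorithm

Fix $\epsilon_L>0$ and a clipping bound $C>0$.

---

**Algorithm 1: One iteration of HDP-LDA**

**Input:** corpus $D$ and old assignment $z$.

1. Set $s=H(D,z)+\eta$, where $\eta$ has fresh independent $\mathrm{Lap}(2/\epsilon_L)$ entries.
2. For $j=1,\dots,N$, draw $y_j=k$ with probability proportional to $q_{jk}x_{jk}$, where
$$x_{jk}=\beta+\min\{C,\max\{0,s_k^{w_j}\}\},\qquad q_{jk}\propto\frac{n_m^k+\alpha}{V\beta+\max\{0,\sum_v s_k^v\}}\tag{3}$$
and $\sum_k q_{jk}=1$. After each draw, update the true counts and leave $s$ unchanged.

**Output:** $(s,y)$.

---

This description spells out two conventions on which the proof in [5] relies.

- **Negative counts are read as zero.** Laplace noise can otherwise produce negative sampling weights. The bound in [5] likewise takes the counts to be nonnegative.
- **The noisy table is fixed during a sweep.** The pseudocode of [5] uses one symbol for the true and noisy counts. Its proof [5, Appendix D] adds noise to the true counts, passes the result to the sampler, and takes the counts read at the other positions to be equal under $D$ and $D'$. We follow the proof. Section V-B treats the other reading.

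**Theorem 2** (Main theorem; [5, Theorem 3]). Each iteration of HDP-LDA is $(\epsilon_L+\epsilon_I)$-DP, where
$$\epsilon_I=2\log(1+C/\beta).$$

*Proof.* Put $\rho=1+C/\beta$. By (2), the output has density
$$f_D(s,y)=\Big(\frac{\epsilon_L}{4}\Big)^{KV}e^{-\epsilon_L\|s-H(D,z)\|_1/2}\prod_{j=1}^N q_{j,y_j}R_j.\tag{4}$$
Fix $(s,y)$ and replace $w_r$. In (3), $q_j$ involves no word and $x_j$ involves only $w_j$, so only the exponential and $R_r$ can change.

The table $H(D,z)$ moves by $2$ in $\ell_1$, so the exponential changes by a factor of at most $e^{\epsilon_L}$. For either corpus, $R_r$ is a quotient of two numbers in $[\beta,\beta+C]$. It therefore lies in $[1/\rho,\rho]$ and changes by a factor of at most $\rho^2=e^{\epsilon_I}$. Hence $f_D\le e^{\epsilon_L+\epsilon_I}f_{D'}$. ∎

The initial assignment does not depend on the words. Multiplying the inequality over $T$ iterations shows that the whole transcript is $T(\epsilon_L+\epsilon_I)$-DP, and so is any model computed from it.

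The proof uses only two properties of (3). The vector $q_j$ is determined by $(s,z,y_1,\dots,y_{j-1})$, and the weights $x_{jk}\in[\beta,\beta+C]$ are determined by these data and $w_j$. It therefore also covers implementations that keep the row totals current, or that subtract a word's own contribution when reading $s$.

## V. Evaluation of the Bound

The two results in this section show that Theorem 2 has the right constant and the right hypothesis. They play no part in its proof.

### A. Tightness of the Constant

**Proposition 1.** For any $\alpha,\beta,C,\epsilon_L>0$, no constant smaller than $\epsilon_L+\epsilon_I$ is valid in Theorem 2 for all corpora, even when $K=V=2$.

*Proof.* See Appendix B. ∎

### B. Effect of In-place Updates

The *in-place variant* keeps a working table $S$, initially equal to $s$. At position $j$ it subtracts $1$ from $S_{z_j}^{w_j}$, samples by (3) with $S$ in place of $s$, and adds $1$ to $S_{y_j}^{w_j}$. The adversary again sees $(s,y)$.

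**Proposition 2.** Let $K=V=2$. There is a constant $\gamma>1$, depending only on $\beta$ and $C$, with the following property. For every $N\ge2$, there are neighboring corpora of length $N$, an old assignment and an event $E$ for which the in-place variant satisfies
$$\frac{\Pr_D[E]}{\Pr_{D'}[E]}\ge e^{-\epsilon_L-\epsilon_I}\gamma^{N-1}.$$
In particular, the variant is not $\epsilon$-DP per iteration for any $\epsilon$ independent of $N$.

*Proof.* See Appendix C. ∎

The cause is that resampling position $r$ edits column $t$ under $D$ and column $t'$ under $D'$. This happens after the noise has been drawn, and every later occurrence of either word reads one of these columns.

## VI. Conclusion

The guarantee for HDP-LDA follows from a single density formula in which only two factors depend on the replaced word. The resulting constant is optimal, and the same factorization improves the bound for plain CGS. An implementation that releases its noisy table should keep the entries fixed until the sweep ends.

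## Appendix A: Proof of Theorem 1

Apply (2) with $x_{jk}=n_k^{w_j}+\beta$ and with $q_j$ proportional to the fraction in (1). The sum $\sum_v n_k^v$ counts positions by topic alone, so $q_j$ is the same for both corpora. It remains to compare the factors $R_j$.

For $j=r$, the counts exclude position $r$ and so agree for both corpora. Each weight, and hence their average, changes by a factor in $[e^{-\delta},e^\delta]$. Thus $\log R_r$ changes by at most $2\delta$.

For $j\ne r$, the weights change only if $w_j\in\{t,t'\}$, which holds at $N_t+N_{t'}-1$ positions. At such a position exactly one weight differs, and it differs by $1$. Passing from the smaller weight to the larger multiplies both the numerator and the denominator of $R_j$ by factors in $[1,1+1/\beta]$. Thus $\log R_j$ changes by at most $\log(1+1/\beta)$. Summing over $j$ proves the bound. ∎

## Appendix B: Proof of Proposition 1

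Take a single document of length $N$, with
$$D=(t,t',\dots,t'),\qquad D'=(t',t',\dots,t'),\qquad z=(1,2,\dots,2).$$
Let $E$ be the event that $y_1=1$ and
$$s_1^t,\ s_2^{t'}\in[C+1,C+2],\qquad s_1^{t'},\ s_2^t\in[-1,0].$$
It has positive probability under both corpora.

The first row of $H$ is $(1,0)$ for $D$ and $(0,1)$ for $D'$, and the second rows agree. On $E$ we therefore have
$$\|s-H(D',z)\|_1-\|s-H(D,z)\|_1=2.$$
With $\rho=1+C/\beta$, the weights at position $1$ are $\beta(\rho,1)$ for $D$ and $\beta(1,\rho)$ for $D'$. By (4),
$$\frac{f_D}{f_{D'}}=e^{\epsilon_L}\,\rho\,\frac{q_{11}+\rho q_{12}}{\rho q_{11}+q_{12}}\quad\text{on }E.$$

Both row sums of $s$ lie in $[C,C+2]$, so
$$\frac{q_{11}}{q_{12}}\le\frac{\alpha}{N-1+\alpha}\cdot\frac{2\beta+C+2}{2\beta+C}.$$
As $N\to\infty$, the density ratio tends to $e^{\epsilon_L}\rho^2$ uniformly on $E$. Hence $\Pr_D[E]/\Pr_{D'}[E]\to e^{\epsilon_L+\epsilon_I}$. ∎

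## Appendix C: Proof of Proposition 2

Take $N$ documents of one word each, with
$$D=(t,t,\dots,t),\qquad D'=(t',t,\dots,t),\qquad z=(1,2,\dots,2).$$
Let $B$ be the compact box of tables in which $s_1^t=1+u$ with $0\le u\le C/2$ and the other three entries lie in $[C+1,C+2]$. Let $E$ be the event that $s\in B$ and $y=(2,\dots,2)$. It has positive probability under both corpora.

Formula (4) remains valid when $q_j$ and $x_j$ are computed from the working table. The row sums of that table are determined by $s$ and the topics, so each $q_j$ is the same for both corpora. As in Theorem 2, the exponential and $R_1$ together contribute at least $e^{-\epsilon_L-\epsilon_I}$ to $f_D/f_{D'}$.

On $E$, the first visit moves one unit from row $1$ to row $2$, in column $t$ for $D$ and in column $t'$ for $D'$. Each later visit removes one unit from $S_2^t$ and then restores it. So for all $j\ge2$, the weights for $D$ and $D'$ are respectively
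$$x=(\beta+u,\ \beta+C),\qquad x'=(\beta+\min\{1+u,C\},\ \beta+C).$$
Also $n_m^k=0$ at these visits. They therefore share one positive vector $q_j=q(s)$, which is continuous in $s$ and independent of $N$ and $\alpha$.

Each $R_j$ with $j\ge2$ thus contributes the factor
$$\frac{q(s)\cdot x'}{q(s)\cdot x}$$
to $f_D/f_{D'}$. This factor is continuous on $B$ and exceeds $1$, since $\min\{1+u,C\}>u$. Let $\gamma>1$ be its minimum on $B$. Then $f_D/f_{D'}\ge e^{-\epsilon_L-\epsilon_I}\gamma^{N-1}$ on $E$, and integration proves the claim. ∎

No count in this example becomes negative, so the failure does not depend on how negative counts are handled. It also persists if noise is carried over between iterations. Given the previous release $s^-$ and the assignment $z^-$ that preceded $z$, the new table is then centered at $s^-+H(D,z)-H(D,z^-)$. Replacing a word moves this center by at most $4$ in $\ell_1$, so the same lower bound holds with $2\epsilon_L$ in place of $\epsilon_L$.
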